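# When Nuclear Norm Regularization Generalizes from Two Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalizing the nuclear norm of learned features (ERM-NU) improves domain generalization in practice, but its original analysis covers only a sparsity constraint on features that are already disentangled. We analyze the nuclear norm objective itself, with a head of bounded spectral norm. Suppose that there are $E\ge2$ i.i.d. training domains and $K$ balanced classes that shift independently. We prove that, with high probability, every network in a given ReLU architecture has unseen-domain error at most
$$\tilde O\Big(\Big(1+\frac1{\lambda\sqrt E}\Big)\Delta+\frac D{KE}\Big).$$
Here $\lambda\le1/8$ is the regularization weight, $\Delta$ is the training objective minus an explicit constant, and $D$ is essentially the parameter count of the backbone times its depth. Consequently, if a network with $D$ well below $K$ can map the classes to tight, separated clusters, then ERM-NU on a larger backbone generalizes from two domains without domain annotations. The mixing of features may be nonlinear and the spurious correlations may be perfect. Under the same assumptions, no learner is guaranteed to generalize from one domain. We also give a two-domain linear task on which ERM-NU succeeds, while both weight decay and the rank penalty have vanishing accuracy.

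## 1 Introduction

A classifier is often trained on a handful of domains and then used in a new one. Existing theory explains little about when this works. Invariant risk minimization [2] can require more domains than there are spurious dimensions, and it can fail when invariant and spurious features are mixed nonlinearly [3]. Subspace recovery needs fewer domains, but it assumes linear mixing and requires the domain of every example to be known [4].

Shi, Ming, Fan, Sala and Liang [1] proposed a method that uses no such annotations. Their algorithm, ERM-NU, adds the nuclear norm of the feature matrix to empirical risk minimization (ERM). They motivate it by a causal model $x=g(z_c,z_e)$, in which an unknown injective map $g$ mixes invariant features $z_c$ with environmental features $z_e$. Their theorem, however, assumes that $g$ has already been inverted, and it replaces the nuclear norm by an $\ell_0$ constraint. This leaves the main question open:

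> *Does the nuclear norm objective itself generalize from a few unannotated domains when the mixing is unknown and nonlinear?*

We show that it does when many classes shift independently and the backbone can cluster them. All results assume balanced classes and a head of bounded spectral norm. Our contributions are the following.

- **The training objective bounds the unseen-domain error.** Given at least two i.i.d. domains, Theorem 4 bounds the error of every network by a multiple of its excess objective plus a backbone complexity term. It makes no assumption about the optimizer or about boundedness of the data or backbone weights.
- **Two domains suffice, and one does not.** Under independent class shifts, if a network much smaller than the number of classes clusters them tightly, then near-minimizers on an enlarged backbone have vanishing error from two domains (Theorem 5). With one domain, every learner is near chance on some such problem (Proposition 7).
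- **The relaxation can be better than the rank.** On a linear task with two domains, the accuracy of ERM-NU tends to one. The accuracies of rank regularization and of weight decay tend to zero (Proposition 1).
- **In the data model of [1], the features need not be disentangled.** In its many-class version, where spurious features are weaker than invariant ones, one domain suffices under every invertible linear mixing (Theorem 6).

## 2 Method

### 2.1 Preliminaries

**Domains.** Let $\mathcal X$ be the input space and $[K]$ the label space, with $K\ge2$. A *random domain* is a distribution $\frac1S\sum_{s=1}^S\mu_s$ with uniform label marginal, where $\mu_1,\dots,\mu_S$ are independent random probability measures on $\mathcal X\times[K]$. We call the $\mu_s$ its *parts*.

The training domains $P_1,\dots,P_E$ are i.i.d. copies of a random domain. The learner receives only the pooled distribution $P_{\rm id}=\frac1E\sum_eP_e$. We write $P_{\rm ood}=\mathbb EP_1$.

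The case $S=1$ is the usual i.i.d. domain model [7]. We speak of **independent class shifts** when $S=K$ and $\mu_y$ is supported on label $y$. In the causal model this holds when the law of $z_e$ is drawn independently for each class and domain. Within one domain, $z_e$ may then predict $y$ perfectly.

The parts may be empirical measures, because sampling does not change their means. Under independent class shifts, one example per class and domain is allowed.

**Networks.** A network consists of a backbone $\Phi:\mathcal X\to\mathbb R^d$ from a class $\mathcal F$ and a head $A=(a_1,\dots,a_K)\in\mathbb R^{d\times K}$. Its logits are $f_k(x)=\langle a_k,\Phi(x)\rangle$. Define
$$\operatorname{mar}(x,y)=f_y(x)-\max_{k\ne y}f_k(x),\qquad \operatorname{err}=P_{\rm ood}(\operatorname{mar}\le0).$$
Thus $\operatorname{err}$ is the expected error on a fresh domain.

We assume that $\mathcal F$ is closed under multiplication by $d\times d$ matrices, as it is when the backbone ends in a linear layer. We say that $\mathcal F$ has *complexity* $D\ge1$ if the following holds for all $m,M\ge2$. Given $m$ inputs and $M$ affine functions of the Gram matrix $(\langle\Phi(x_i),\Phi(x_j)\rangle)_{i,j\le m}$, these functions take at most $(mM)^D$ sign vectors as $\Phi$ ranges over $\mathcal F$.

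An architecture with $W$ parameters and $L$ layers of ReLU or linear units has $D=O(WL\log2W)$. Linear maps of $\mathbb R^d$ have $D=O(d^2)$. Both facts are proved in Lemma 8.

Throughout, $C$ is an absolute constant unless a dependence is indicated, and $\tilde O$ hides logarithmic factors. We assume the usual measurability conditions for suprema over function classes.

### 2.2 Method description

**Objectives.** Let $\ell$ be the cross-entropy loss and put
$$\|\Phi\|_*=\operatorname{tr}\big[(\mathbb E_{P_{\rm id}}\Phi\Phi^\top)^{1/2}\big].$$
On $N$ equally weighted examples, this is $N^{-1/2}$ times the nuclear norm of the feature matrix. For $0<\lambda\le1/8$, ERM-NU minimizes
$$J(\Phi,A)=\mathbb E_{P_{\rm id}}\ell(A^\top\Phi(x),y)+\lambda\|\Phi\|_*\quad\text{subject to}\quad\|A\|_2\le\sqrt K. \tag{1}$$
Some control of the head is necessary, since otherwise $(\epsilon\Phi,A/\epsilon)$ makes the penalty arbitrarily small. Every network can be rescaled to be feasible. An *ERM-NU solution* is a feasible pair whose objective is within $1/K$ of the infimum.

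Let $q_y=(1-\lambda)\delta_y+\lambda\,\mathrm{Unif}[K]$, and let $H_\lambda$ be its entropy. Define
$$\Delta=J-H_\lambda,\qquad\Lambda=\log(eK/\lambda).$$
We will see that $\Delta\ge0$. It can be computed from the pooled training data.

**Intuition.** Under independent class shifts, the backbone is exposed to $KE$ shifts, but each head vector is fitted to only $E$ shifts of its own class. The head is therefore the obstacle to learning from few domains. When $\Delta$ is small, the head vectors must be close, in suitable coordinates, to the features of their classes. One domain then nearly determines the head from the backbone, and the remaining domains validate the backbone. Only the proof needs to know which domain is which.

## 3 A Synthetic Task

We first compare (1) with the two objectives analyzed in [1]. Let $r=\lceil\log^5K\rceil$. The invariant feature of class $y$ is $z_c=c_y+\xi/r$, where $c_y\in\mathbb R^r$ is a unit vector and $\xi\sim N(0,I_r)$. Each class and domain receives an independent uniform angle $\theta_{y,e}$, and
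$$z_e=b(\theta_{y,e}),\qquad b(\theta)=\frac{(1,\cos\theta,\sin\theta,\dots,\cos E\theta,\sin E\theta)}{\sqrt{E+1}}.$$
The input is $x=(\tau z_c,z_e)\in\mathbb R^d$, where $d=r+2E+1$. Training uses the population distribution of each domain, and $\mathcal F$ consists of all linear maps of $\mathbb R^d$.

ERM-$\ell_2$ fits logits $Wx$ with penalty $\lambda_2\|W\|_F^2$. ERM-rank uses the penalty $\lambda_0$ times the rank of the training features, with an unconstrained head.

**Proposition 1.** *Fix $\lambda\in(0,1/8]$. For all large $K$ and $2\le E\le\sqrt K$, there are unit vectors $c_y$ and a scale $\tau>0$ such that:*

1. *ERM-NU solutions satisfy $\mathbb E\operatorname{err}\le C_\lambda/\log K$.*
2. *ERM-$\ell_2$ has expected unseen-domain accuracy at most $3/K$, even if $\lambda_2>0$ is tuned on $P_{\rm ood}$.*
3. *Almost surely, for every $\lambda_0>0$, any network whose ERM-rank objective exceeds the infimum by less than $\lambda_0$ has unseen-domain accuracy at most $(1+r)^{2E+1}/K$.*

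With two domains, ERM-NU is thus asymptotically perfect while the objective it relaxes is asymptotically always wrong. Only part 2 uses the choice of $\tau$, which is small.

## 4 Theoretical Analysis

**Objectives.** We use a second parametrization, with $U\in\mathcal F$, vectors $V_1,\dots,V_K\in\mathbb R^d$ and logits $f_k(x)=\langle U(x),V_k\rangle$. Set
$$h(x,y)=\ell(f(x),y)+\tfrac\lambda2\big(\|U(x)\|^2+\|V_y\|^2\big)-H_\lambda,\qquad F(U,V)=H_\lambda+\mathbb E_{P_{\rm id}}h.$$
Lemma 9 shows that minimizing $F$ is equivalent to minimizing $J$.

**Theoretical results.** The first lemma identifies what the excess objective measures. Let $p(x)$ be the softmax of $f(x)$.

**Lemma 2.** *If $\sum_kV_k=0$, then for all $(x,y)$,*
$$h(x,y)=\mathrm{KL}(q_y\,\|\,p(x))+\tfrac\lambda2\|U(x)-V_y\|^2 .$$
*The first term is at least $1/25$ whenever $\operatorname{mar}(x,y)\le1$.*

The second lemma charges the head only for its distance from the features of $K$ fixed inputs, which we call anchors. For $R>0$ and $\rho\in\mathbb R$, let
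$$I_\rho(x,y)=\mathbf 1\big[\operatorname{mar}(x,y)\le\rho\ \text{ or }\ \|U(x)\|^2>R\big].$$
We write $\mu I_\rho$ for its integral under $\mu$.

**Lemma 3.** *Fix $R$, $\rho$, $\delta\in(0,1)$ and anchors $x_1^\circ,\dots,x_K^\circ\in\mathcal X$. Let $\mu_1,\dots,\mu_n,\nu_1,\dots,\nu_n$ be independent random probability measures with $\mathbb E\mu_i=\mathbb E\nu_i$. With probability at least $1-\delta$, for all $U\in\mathcal F$ and all $V$,*
$$\sum_i\nu_iI_\rho\le24\sum_i\mu_iI_{\rho+1/2}+C\Big(R\sum_y\|V_y-U(x_y^\circ)\|^2+D\Big)\log(4nK)+C\log\frac1\delta .$$

Together they give our main result.

**Theorem 4.** *Let $\mathcal F$ have complexity $D$. Let $E\ge2$, $0<\lambda\le1/8$ and $\delta\in(0,1)$. Put $n=SE$ and $\kappa=K\log(4nK)/n$. With probability at least $1-\delta$, every feasible $(\Phi,A)$ satisfies*
$$\operatorname{err}\le C\Big(1+\frac{\sqrt\kappa+\Lambda\kappa}{\lambda}\Big)\Delta+C\,\frac{D\log(4nK)+\log(1/\delta)}{n}. \tag{2}$$

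Under independent class shifts, $\kappa=\log(4K^2E)/E$, which gives the bound in the abstract.

Next we show that a small $\Delta$ is attainable whenever the classes can be clustered. Call a problem *$\eta$-clusterable* by an architecture with output dimension $r\le K^{1/3}$ if there are a network $\psi$ in it and points $c_y\in\mathbb R^r$ such that
$$\|c_y\|\le K,\qquad\|c_y-c_k\|\ge1\ \ (y\ne k),\qquad\mathbb E_{P_{\rm ood}}\min\{\|\psi(x)-c_y\|^2,1\}\le\eta .$$
In the causal model, it is enough that $z_c$ concentrates around such class centers and that $\psi$ approximates the $z_c$ component of $g^{-1}$. The learner knows neither $\psi$ nor the centers.

**Theorem 5.** *Fix $\lambda\in(0,1/8]$. Assume independent class shifts and $2\le E\le K$. Suppose that the problem is $\eta$-clusterable by an architecture with $W_0$ parameters and $L_0$ layers. Form $\mathcal F$ by appending $\lceil C\log K\rceil$ ReLU layers of width $Cd$ and a linear layer with $d=\lceil K^{1/3}\rceil$ outputs. Then ERM-NU solutions satisfy*
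$$\mathbb E\operatorname{err}\le C_\lambda\log^C(KW_0)\Big(\eta+\frac{L_0}{K^{1/3}}+\frac{L_0W_0}{KE}\Big).$$

The same lemmas handle the data model of [1], which we extend to $K$ classes. Each class has an independent uniform sign vector $s_y\in\{\pm1\}^d$, and $x=G(s_y\odot z)$ for an unknown invertible matrix $G$. The coordinates of $z$ are independent, and the first $r\ge1$ are uniform on $[0,1]$. The others have law $\mathcal D_\gamma$: uniform on $[0,1]$ with probability $\frac12+\gamma$, and uniform on $[-1,0]$ otherwise. There is one training domain. The test domain replaces $\mathcal D_\gamma$ by $\mathcal D_{-\gamma}$.

**Theorem 6.** *Fix $\gamma\in[0,1/2)$ and $\lambda\in(0,1/10]$. Let $d\le K^{1/3}$, and let $\mathcal F$ consist of all linear maps of $\mathbb R^d$. For every invertible $G$, ERM-NU solutions have expected error at most $C_{\gamma,\lambda}\log^2K/\sqrt r$ on the test domain.*

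Finally, we give lower bounds. They apply to any learner, even one that receives the full training distributions with domain annotations.

**Proposition 7.** *Let $K$ be sufficiently large. For every learner and each item below, there is a problem with independent class shifts that has the stated properties.*

1. *For $E=1$: the problem is $0$-clusterable with $L_0=2$ and $W_0=O(\log^3K)$, and the learner has expected accuracy at most $2/K$.*
2. *For any $E$ and $1\le m\le K/2$: the problem is $0$-clusterable with $L_0=1$ and $W_0=m+1$, and the learner has expected error at least $m/(8KE)$.*
3. *For fixed $\beta\in(0,1]$, $2\le E\le K^{1/10}$ and $1/K\le\lambda\le1/8$: a linear backbone class with $D=O(K^{2/3})$ always achieves $\Delta\le3\beta\lambda\Lambda\sqrt E$, and the learner has expected error at least $\beta/4$.*

**Discussions.** On the problems in part 1, adding a second domain takes ERM-NU to error $\tilde O(K^{-1/3})$ by Theorem 5. So two is the exact number of domains needed for this class of problems. Parts 2 and 3 show that, in their ranges, the term $W_0/(KE)$ and the coefficient $1/(\lambda\sqrt E)$ are optimal up to logarithms.

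Theorem 4 is also informative without clustering. Since $\Delta\le J$, under independent class shifts the choice $\lambda=1/(8\sqrt E)$ gives
$$\operatorname{err}\le\tilde O\big(\mathbb E_{P_{\rm id}}\ell+\|\Phi\|_*/\sqrt E+D/(KE)\big).$$

The rank of the features never enters these guarantees. What they use is that the penalty ties the head to the features. By Lemma 9, they hold equally for minimizers of $F$. All proofs are in Appendix B.

## 5 Related Works

**Number of training domains.** The closest result is ISR-Multiclass, by Wang et al. [4], which already shows that classes can substitute for domains. It recovers the invariant subspace from $\lceil d_s/K\rceil+1$ domains, where $d_s$ is the spurious dimension. It assumes linear mixing, Gaussian latent features, infinite data and domain annotations. Theorem 5 needs none of these. It does need tight clusters and random shifts, which [4] does not.

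Ahuja et al. [5] prove guarantees for an information bottleneck under linear mixing, and Puli et al. [6] connect uniform margins to the avoidance of shortcuts. Lin et al. [8] show that invariance cannot be learned without annotations unless further structure is assumed. Dwork, Hu and Shao [9] characterize the number of i.i.d. domains needed when there is no independence inside a domain.

**Neural collapse and shared representations.** Agreement between head vectors and class features is part of neural collapse [10], and it is known to hold at the optimum for unconstrained features [11]. Lemma 2 is a pointwise form of that calculation. Galanti, György and Hutter [12] use collapse to bound the error of nearest-center rules on new classes, with a growing number of examples per source class.

Spreading the cost of a representation over many tasks is the central idea of multitask learning [13], including with few examples per task [14]. Standard multiclass margin bounds [15] charge the full norm of the head, so they do not vanish with a bounded number of independent draws per class. Theorem 4 replaces that charge by the excess objective.

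**Proof tools.** We use the variational form of the nuclear norm [16], Zhang's construction of covers from perceptron updates [17], sign counting for networks [18, 19], random periodic features [20] and compositions of tent maps [21].

## 6 Conclusions

Given two or more i.i.d. balanced domains, the nuclear norm objective bounds unseen-domain error, up to a backbone term that shrinks with the number of independent shifts. With many independently shifting classes that a small network can cluster, this yields generalization from two unannotated domains under nonlinear mixing. The rank penalty does not share this guarantee.

# Appendix

## A Limitation

Bound (2) is informative only when $SE$ exceeds the backbone complexity by a logarithmic factor. It therefore suits small trainable backbones, possibly on frozen features, with many classes. It does not explain full fine-tuning on benchmarks with few classes. A style change shared by all classes corresponds to $S=1$, for which we obtain no two-domain guarantee. We analyze the nuclear norm over the whole training set rather than over mini-batches. We do not prove that gradient descent attains a small $\Delta$, although its value can be checked after training.

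## B Proof of Theoretical Analysis

### B.1 Auxiliary lemmas

**Lemma 8.** *An architecture with $W$ parameters, at most $W$ units and $L$ layers has complexity $O(WL\log2W)$. Linear maps of $\mathbb R^d$ have complexity $O(d^2)$.*

*Proof.* By Warren's bound in the form given in [18], $M$ polynomials of degree at most $j\ge1$ in $W$ variables take at most $(8ejM)^W$ sign vectors in $\{-,0,+\}^M$.

Fix $m$ inputs and proceed layer by layer, as in [19]. Once the signs in earlier layers are fixed, the pre-activations of a layer are at most $mW$ polynomials of degree at most $L$ in the parameters. Once all signs are fixed, the Gram entries have degree at most $2L$. The total count is therefore at most $(8eLmW)^{WL}(16eLM)^W$, and $L\le W$. For linear maps the count is at most $(16eM)^{d^2}$. ∎

**Lemma 9.** *(a) Let $(\Phi,A)$ be feasible with $J<\infty$, and let $\epsilon>0$. There are $U\in\mathcal F$ and $V$ with the same logit differences, $\sum_kV_k=0$, and $F(U,V)\le J(\Phi,A)+\epsilon$.*

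*(b) For any $U\in\mathcal F$ and any $V$, some feasible pair has the same logits and $J\le F(U,V)$.*

*Proof.* (a) Let $\Sigma=\mathbb E_{P_{\rm id}}\Phi\Phi^\top+\epsilon'I$ with $\epsilon'>0$, and let $\bar a$ be the mean of the $a_k$. Put
$$U=\Sigma^{-1/4}\Phi,\qquad V_k=\Sigma^{1/4}(a_k-\bar a).$$
Then $\mathbb E_{P_{\rm id}}\|U\|^2\le\operatorname{tr}\Sigma^{1/2}$. Centering does not increase the spectral norm of the head, so $\frac1K\sum_k\|V_k\|^2\le\operatorname{tr}\Sigma^{1/2}$ as well. As $\epsilon'\to0$, this trace tends to $\|\Phi\|_*$.

(b) Let $B=\frac1K\sum_kV_kV_k^\top$ and $\Sigma_U=\mathbb E_{P_{\rm id}}UU^\top$. Put $\Phi=B^{1/2}U$ and $a_k=(B^+)^{1/2}V_k$. The logits are unchanged, and $AA^\top/K$ is a projection. Moreover,
$$\|\Phi\|_*=\|\Sigma_U^{1/2}B^{1/2}\|_*\le\tfrac12(\operatorname{tr}\Sigma_U+\operatorname{tr}B).\qquad∎$$

From now on, let $t=\log\frac{(K-1)(1-\lambda)}\lambda$.

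**Lemma 10.** *We have $0<t\le\Lambda$ and $H_\lambda\le\lambda\Lambda$. Suppose that random logits $f$ satisfy $\mathbb Ee^{f_k-f_y}\le e^{a-t}$ for all $k\ne y$, where $a\ge0$. Then*
$$\mathbb E\ell(f,y)+\lambda t-H_\lambda\le\lambda\Lambda/K+\min\{a,\lambda(e^a-1)\}.$$

*Proof.* The bounds on $t$ are immediate. Let
$$\varphi(u)=-u\log u-(1-u)\log(1-u)+u\log(K-1).$$
This function is concave, vanishes at $0$, and increases on $[0,1/2]$. Also $\varphi(\lambda)\le\lambda\Lambda$ and $H_\lambda=\varphi((1-1/K)\lambda)$. Hence $\varphi(\lambda)-\lambda\Lambda/K\le H_\lambda\le\lambda\Lambda$. By Jensen's inequality,
$$\mathbb E\ell+\lambda t\le\log\big(1+(K-1)e^{a-t}\big)+\lambda t=\varphi(\lambda)+\log(1-\lambda+\lambda e^a).$$
The last logarithm is at most both $a$ and $\lambda(e^a-1)$. ∎

### B.2 The training objective bounds the unseen-domain error

*Proof of Lemma 2.* The logits sum to zero, so
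$$H_\lambda+\mathrm{KL}(q_y\|p)=\log\sum_ke^{f_k}-(1-\lambda)f_y=\ell(f,y)+\lambda\langle U(x),V_y\rangle. \tag{3}$$
Substituting this into $h$ gives the identity. If the margin is at most $1$, then $p_y\le e/(1+e)<0.732$, whereas $q_y(y)\ge7/8$. Pinsker's inequality gives $\mathrm{KL}\ge2(0.143)^2>1/25$. ∎

*Proof of Lemma 3.* Given the measures, draw $\xi_i\sim\mu_i$ and $\xi_i'\sim\nu_i$ independently. Unconditionally, these $2n$ points are independent, and $\xi_i$ and $\xi_i'$ have the same law. In Steps 1–3 we condition on the unordered pairs $\{\xi_i,\xi_i'\}$.

**Step 1: compress the head.** Fix $(U,V)$ and start from $\tilde V_k=U(x_k^\circ)$. Suppose that a class $k$ and one of the $2n$ inputs $x$ satisfy
$$\|U(x)\|^2\le R\quad\text{and}\quad|\langle U(x),V_k-\tilde V_k\rangle|>1/8 .$$
Add $\pm U(x)/(8R)$ to $\tilde V_k$, with the sign of this inner product. The update lowers $\sum_k\|V_k-\tilde V_k\|^2$ by at least $\frac1{32R}-\frac1{64R}=\frac1{64R}$. Repeating, we stop after
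$$M\le64R\sum_k\|V_k-U(x_k^\circ)\|^2$$
updates. The margins of $V$ and $\tilde V$ then differ by at most $1/4$ at every sample point with $\|U(x)\|^2\le R$. Let $\tilde I$ be the indicator $I_{\rho+1/4}$ of the network $(U,\tilde V)$. On all $2n$ points,
$$I_\rho\le\tilde I\le I_{\rho+1/2}.$$

**Step 2: count patterns.** An update is specified by a point, a class and a sign. So there are at most $(4nK)^M$ lists of $M$ updates. For a fixed list, every logit of $(U,\tilde V)$ on the sample is a fixed linear function of the Gram matrix of $U$ on the sample and the anchors. The values of $\tilde I$ are determined by the signs of $2nK$ affine functions of this matrix. Since $(2n+K)\cdot2nK\le(4nK)^2$, lists of length $M$ produce at most $(4nK)^{M+2D}$ patterns.

**Step 3: swap within pairs.** Fix a pattern and let $Z_i=\tilde I(\xi_i')-3\tilde I(\xi_i)$. The orders within the pairs are independent and uniform. Each $Z_i$ is identically $0$, identically $-2$, or uniform on $\{1,-3\}$. In every case $\mathbb Ee^{Z_i/2}\le1$, so $\Pr(\sum_iZ_i>u)\le e^{-u/2}$.

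Take a union bound over all $M\ge0$ and all patterns, with thresholds
$$u_M=2\big[(M+2D)\log(4nK)+(M+1)\log2+\log(2/\delta)\big].$$
With probability at least $1-\delta/2$, all $(U,V)$ satisfy
$$\sum_iI_\rho(\xi_i')\le3\sum_iI_{\rho+1/2}(\xi_i)+\Gamma(U,V). \tag{4}$$
Here $\Gamma(U,V)$ is $u_M$ evaluated at the upper bound on $M$ from Step 1. It does not depend on the sample.

**Step 4: return to the measures.** Suppose that the measures admit a pair $(U,V)$ with
$$v:=\sum_i\nu_iI_\rho>24w+2\Gamma(U,V)+16,\qquad\text{where }w:=\sum_i\mu_iI_{\rho+1/2}.$$
Fix this pair and condition on the measures. By Markov's inequality, $\sum_iI_{\rho+1/2}(\xi_i)\le4w$ with probability at least $3/4$. By Chebyshev's inequality, $\sum_iI_\rho(\xi_i')\ge v/2$ with probability at least $1-4/v\ge3/4$. If both occur, (4) fails. Hence such measures have probability at most $\delta$. ∎

*Proof of Theorem 4.* Put $R=4\Lambda+\kappa^{-1/2}$. For each domain $e$ and class $y$, draw an auxiliary anchor $x_{y,e}^\circ\sim P_e(\cdot\mid y)$.

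Fix $e$ and condition on $P_e$ and its anchors. The $n'=S(E-1)\ge n/2$ parts of the other domains remain independent. Apply Lemma 3 to these parts, with deterministic $\nu_i=\mathbb E\mu_i$, $\rho=0$ and failure probability $\delta/(2E)$. Note that $\sum_i\nu_i=n'P_{\rm ood}$ and $\sum_i\mu_i\le nP_{\rm id}$. Thus, with probability at least $1-\delta/2$, for all $e$, $U$ and $V$,
$$\operatorname{err}\le48P_{\rm id}I_1+\frac Cn\Big[\Big(R\sum_y\|V_y-U(x_{y,e}^\circ)\|^2+D\Big)\log(4nK)+\log\frac1\delta\Big]. \tag{5}$$
We have absorbed $\log2E$ into $D\log(4nK)$.

Suppose that the domains admit a feasible network violating (2). It still violates (2) when $\Delta$ is replaced by some $\Delta'>\Delta$. Lemma 9(a) provides a centered pair $(U,V)$ with the same error and $\mathbb E_{P_{\rm id}}h\le\Delta'$. This pair is chosen from the domains alone.

If $\|U(x)\|^2>R$, then $h\ge\lambda R/2-\lambda\Lambda\ge\lambda R/4$. Combining this with Lemma 2,
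$$P_{\rm id}I_1\le\Big(25+\frac4{\lambda R}\Big)\Delta'.$$
Choose $e$ with $\mathbb E_{P_e}h\le\Delta'$. By Lemma 2 and Markov's inequality, with probability at least $1/2$ over its anchors,
$$\sum_y\|V_y-U(x_{y,e}^\circ)\|^2\le4K\Delta'/\lambda .$$
We have $1/R\le\sqrt\kappa$ and $R\kappa=4\Lambda\kappa+\sqrt\kappa$. On this event, (5) would therefore imply (2) with $\Delta'$, provided the constant in (2) is large enough. So, given any domains for which (2) fails, (5) fails with probability at least $1/2$. It follows that (2) fails with probability at most $\delta$. ∎

### B.3 Two domains under nonlinear mixing

*Proof of Theorem 5.* We construct a random network in $\mathcal F$ with small expected $F$.

Let $w(v)=\sqrt3\,(4\operatorname{dist}(v,\mathbb Z)-1)$. This periodic function has mean $0$, mean square $1$ and Lipschitz constant $4\sqrt3$, and $|w|\le\sqrt3$. Draw $\omega\sim N(0,(\log K)I_r)$ and $\phi\sim\mathrm{Unif}[0,1]$, and put $\chi_0(u)=w(\langle\omega,u\rangle+\phi)$. Expanding $w$ in its Fourier series gives
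$$\mathbb E\chi_0(u)\chi_0(u')=\sum_{j\ne0}|\hat w_j|^2K^{-2\pi^2j^2\|u-u'\|^2}.$$
This equals $1$ if $u=u'$, and it is at most $1/K$ if $\|u-u'\|\ge1/2$. By the Lipschitz bound, it is always at least $1-24\|u-u'\|^2\log K$.

Define $\chi$ in the same way, but clip the argument of $w$ to $[-N,N]$, where $N$ is the power of two in $[K^3,2K^3)$. For $\|u\|\le K+1$, Chebyshev's inequality shows that clipping occurs with probability at most $C/K$. On that ball, clipping therefore changes the expectations above by at most $C/K$.

The $j$-fold composition of the tent map on $[0,1]$ is $v\mapsto2\operatorname{dist}(2^{j-1}v,\mathbb Z)$. Hence $\chi$ is computed by $O(\log K)$ ReLU layers of constant width. Any unused layers can implement the identity.

Take $d$ independent copies $\chi_j$, and set
$$U(x)=\sqrt{t/d}\,\big(\chi_j(\psi(x))\big)_{j\le d},\qquad V_k=\sqrt{t/d}\,\big(\chi_j(c_k)\big)_{j\le d}.$$
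Then $U\in\mathcal F$. Fix $(x,y)$, and write $u=\psi(x)$ and $\epsilon=\min\{\|u-c_y\|^2,1\}$. We claim that for $k\ne y$,
$$\mathbb E\chi(u)\big(\chi(c_k)-\chi(c_y)\big)\le-1+\frac CK+C\epsilon\log K,\qquad\mathbb E\chi(u)^2\le1+\frac CK+C\epsilon .$$
If $\|u-c_y\|\le1/2$, then $\|u\|\le K+1$ and $\|u-c_k\|\ge1/2$, so the claim follows from the estimates above. Otherwise $\epsilon\ge1/4$, and it follows from $|\chi|\le\sqrt3$. Similarly, $\mathbb E\chi(c_y)^2\le1+C/K$.

The difference $f_k-f_y$ is $t/d$ times a sum of $d$ independent terms in $[-6,6]$. By Hoeffding's lemma, Lemma 10 applies with
$$a=Ct(1/K+\epsilon\log K)+18t^2/d .$$
Thus $\mathbb Eh(x,y)\le C\Lambda^2(\epsilon+1/d)$. Averaging over $P_{\rm id}$ and using Lemma 9(b),
$$\inf\Delta\le C\Lambda^2\big(\mathbb E_{P_{\rm id}}\epsilon+1/d\big).$$
Since $\mathbb EP_{\rm id}=P_{\rm ood}$, ERM-NU solutions satisfy $\mathbb E\Delta\le C\Lambda^2(\eta+K^{-1/3})$.

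The architecture has $W_0+O(K^{2/3}\log K)$ parameters and $L_0+O(\log K)$ layers. Apply Lemma 8 and Theorem 4 with $\delta=1/K$, noting that $\kappa\le C\log K$. Taking expectations completes the proof. ∎

### B.4 One domain with weaker spurious features

*Proof of Theorem 6.* Constants here may depend on $\gamma$ and $\lambda$. We may assume that $K$ is large and $r\ge\log^2K$, since otherwise the bound is trivial. Changing $G$ only reparametrizes $\mathcal F$, so take $G=\sqrt3I$.

Split $s_y=(c_y,b_y)$ after the first $r$ coordinates. Let $\sigma=\sqrt3/2$ and $B=\operatorname{diag}(I_r,2\gamma I_{d-r})$. In the training domain,
$$\mathbb E[x\mid y]=\sigma Bs_y,\qquad\mathbb E[xx^\top\mid y]=I+\sigma^2B(s_ys_y^\top-I)B .$$
Put $\lambda'=\lambda/\sigma\le1/8$. Let $t'$, $q_y'$ and $H'$ be the values of $t$, $q_y$ and $H_\lambda$ at $\lambda'$.

**Upper bound on the objective.** Take $U(x)=\sqrt{t'/(\sigma r)}\,x_{1:r}$ and $V_k=\sqrt{t'/(\sigma r)}\,c_k$, padded with zeros. Their penalty in $F$ is $\lambda't'$, and
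$$f_k-f_y=\frac{t'}r\sum_{j\le r}2z_j(c_{y,j}c_{k,j}-1).$$
Over the random signs and $z$, the summands are independent, lie in $[-4,0]$ and have mean $-1$. By Hoeffding's lemma, Lemma 10 applies at $\lambda'$ with $a=2t'^2/r$.

Now represent an ERM-NU solution by a centered pair $(U,V)$, using Lemma 9(a) with $\epsilon=1/K$. By the comparison just made and Lemma 9(b), its value $F$ satisfies
$$\mathbb EF\le H'+C\log^2K/r\le C\log K. \tag{6}$$

**The head is nearly determined.** For $K$ independent uniform sign vectors in dimension $d$, [22, Theorem 4.6.1] gives $\|\frac1K\sum_ys_ys_y^\top-I\|_2\le C\sqrt{(d+\log K)/K}$ with probability at least $1-1/K$. Call this event $\mathcal G$. The right side is at most $\zeta:=CK^{-1/3}\le1/2$.

Write $U(x)=Tx$ with $T=(T_c,T_e)$, and let $\operatorname{avg}$ denote the average over $y$. Equation (3) at $\lambda'$ gives
$$F-H'=\mathbb E_{P_{\rm id}}\mathrm{KL}(q_y'\|p)+\tfrac\lambda2\Big[\operatorname{avg}\|V_y-TBs_y\|^2+\mathbb E_{P_{\rm id}}\|Tx\|^2-\operatorname{avg}\|TBs_y\|^2\Big].$$
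On $\mathcal G$, the difference of the last two terms in brackets is at least
$$(1-\zeta)\|T\|_F^2-(1+\zeta)\|TB\|_F^2\ge(1-4\gamma^2)\|T_e\|_F^2-2\zeta\|T\|_F^2 .$$
Also $\lambda\|T\|_F^2\le4F$ on $\mathcal G$. Therefore the nonnegative quantity
$$Q=\mathbb E_{P_{\rm id}}\mathrm{KL}(q_y'\|p)+\tfrac\lambda2\Big[\operatorname{avg}\|V_y-TBs_y\|^2+(1-4\gamma^2)\|T_e\|_F^2\Big]$$
is at most $(1+4\zeta)F-H'$ on $\mathcal G$. By (6) and $r\le K^{1/3}$,
$$\mathbb E[Q\mathbf 1_{\mathcal G}]\le(1+4\zeta)\mathbb EF-(1-1/K)H'\le C\log^2K/r .$$
Since $TBs_y=T_cc_y+2\gamma T_eb_y$, on $\mathcal G$ we have $\operatorname{avg}\|V_y-T_cc_y\|^2\le CQ$. Lemma 2 and Markov's inequality give $P_{\rm id}I_1\le25Q+2F/(\lambda R)$.

**Transfer to the test domain.** Condition on $c_1,\dots,c_K$ and use the anchors $(c_y,0)$. The training class distributions are independent, because each depends only on $b_y$. The test class distributions are obtained by replacing $b_y$ with $-b_y$. They are thus independent of one another and have the same means as the training ones.

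Apply Lemma 3 twice, each time with $n=K$ and $\delta=1/K$. With $\rho=0$, bound the test distributions by their means. With $\rho=1/2$, bound these means by the training distributions. One family is deterministic in each application, so the dependence between training and test does not matter. The expected test error is at most
$$C\Big(\frac{\log^2K}r+\frac{\log K}R+\frac{R\log^3K}r+\frac{d^2\log K}K\Big).$$
Take $R=\sqrt r/\log K$. ∎

### B.5 Gap between the three objectives

*Proof of Proposition 1.* **Part 1.** Take $U=\sqrt t\,z_c$ and $V_k=\sqrt t\,c_k$, padded with zeros. Then $\mathbb E\|U\|^2=t(1+1/r)$. If the $c_k$ are independent and uniform in $\{\pm r^{-1/2}\}^r$, then
$$\mathbb Ee^{f_k-f_y}\le\exp\big(-t+t^2/(2r)+2t^2/r^2\big).$$
By Lemmas 9 and 10, some fixed choice of the $c_k$ gives $\inf\Delta\le C\Lambda^2/r$, for all angles and all $\tau$. Theorem 4 with $\delta=1/K$ yields
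$$\mathbb E\operatorname{err}\le C_\lambda\Big(\frac{\log^4K}r+\frac{d^2\log K}{KE}\Big)\le\frac{C_\lambda}{\log K}.$$

**A spurious separator.** Almost surely the training angles are distinct. The trigonometric polynomial $-\prod_e(1-\cos(\theta-\theta_{y,e}))$ has degree $E$. It vanishes at the angles of class $y$ and is negative elsewhere. Scaling these polynomials gives a matrix $W^*$ that uses only $z_e$ and has training margin at least $1$.

**Part 2.** Choose $B\ge1$ such that $\|W^*\|_F\le B$ with probability at least $1-1/K$, and work on this event. In this part, constants may depend on $K$, $E$ and $B$, but not on $\lambda_2$ or $\tau\le1$. Write $w_k=(w_k^c,w_k^e)$ for the rows of the minimizer $W$. We claim that for small $\tau$ and all $\lambda_2>0$,
$$\|w_y^e-w_k^e\|\ge c\|W\|_F>0\qquad(y\ne k). \tag{7}$$

First let $\lambda_2=e^{-u}$, with $u$ above a large constant. Comparison with $uW^*$ bounds the optimal objective by $e^{-u}(K+u^2B^2)$. Hence $\|W\|_F\le2uB$. By convexity, the loss at each mean point $(\tau c_y,b(\theta_{y,e}))$ is at most $KEe^{-u}(K+u^2B^2)$, so the margin there is at least $u/2$. It follows that $\|w_y^e-w_k^e\|\ge u/2-4\tau uB$, which proves (7) in this range.

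In the remaining range, $\lambda_2$ is bounded below. Stationarity reads
$$2\lambda_2w_k=\mathbb E_{P_{\rm id}}\big[(\mathbf 1[y=k]-p_k(x))x\big].$$
It gives $\|W\|_F\le C/\lambda_2$ and $\|w_k^c\|\le C\tau/\lambda_2$. Let $m_k$ be the training mean of class $k$. Since $\langle w_y^*-w_k^*,m_y-m_k\rangle\ge2$, we have $\|m_y-m_k\|\ge1/B$. Also $|p_y(x)-p_k(x)|\le|\langle w_y-w_k,x\rangle|$ and $\mathbb E\|x\|^2\le3$. Subtracting two stationarity equations therefore gives
$$(2\lambda_2+3)\|w_y-w_k\|\ge1/(KB).$$
So $\|w_y-w_k\|\ge c/\lambda_2$, and (7) follows for small $\tau$.

A nonzero trigonometric polynomial has finitely many zeros on the circle. By compactness of the unit sphere,
$$\sup_{\|v\|=1}\Pr_\theta\big(|\langle v,b(\theta)\rangle|\le\epsilon\big)\to0\qquad(\epsilon\to0).$$
By (7), we can thus choose $\tau$, independently of $\lambda_2$, so that a test point satisfies
$$|\langle w_j^e-w_k^e,b(\theta)\rangle|>2\tau\|W\|_F\|z_c\|\quad\text{for all }j\ne k$$
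with probability at least $1-1/K$. On that event the prediction agrees with a function of $\theta$ alone, and $\theta$ is independent of the label under $P_{\rm ood}$. The accuracy is at most $2/K$. The event $\|W^*\|_F>B$ adds at most $1/K$.

**Part 3.** Scaling $W^*$ shows that the infimum is at most $\lambda_0(2E+1)$. Any network in the statement therefore has feature rank at most $2E+1$. The training inputs span $\mathbb R^d$, so its backbone matrix has the same rank.

Given the test angle, the features are a function of an orthogonal projection $\Pi z_c$ onto a subspace of dimension $j\le2E+1$. Let $g_y$ be the density of $N(\Pi c_y,r^{-2}I_j)$. The accuracy is at most $\frac1K\int\max_yg_y$. In orthonormal coordinates all the means lie in $[-1,1]^j$, so
$$\int\max_yg_y\le\big(1+2r/\sqrt{2\pi}\big)^j\le(1+r)^{2E+1}.\qquad∎$$

### B.6 Lower bounds for all learners

*Proof of Proposition 7.* In each part we draw the problem at random. The claimed bound holds on average, and hence for some problem.

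**Part 1.** Let $r=\lceil3\log_2K\rceil$. Draw $G$ uniformly from $GL_{2r}(\mathbb F_2)$, and draw $c_1,\dots,c_K$ independently and uniformly from $\mathbb F_2^r$. In domain $e$, class $y$ is the single point $G(c_y,b_{y,e})$, where the $b_{y,e}\in\mathbb F_2^r$ are independent and uniform.

The training points $x_1,\dots,x_K$ are i.i.d. uniform and independent of $G$. A test point of class $y$ is $x_y+G(0,v)$, where $v$ is uniform and independent of everything else. The offset $G(0,v)$ is independent of $y$ and of the training data. It is zero with probability $2^{-r}$, and otherwise uniform among the nonzero vectors. Its law is thus within $2^{-r}$ of uniform in total variation, so the expected accuracy is at most $1/K+K^{-3}$.

The $c_y$ are distinct with probability at least $1-1/(2K)$. Conditioning on this leaves the accuracy below $2/K$. Distinct binary vectors are at distance at least $1$. Each bit of $c_y$ is a parity of the $2r$ input bits, which one hidden layer of $O(r)$ ReLU units computes exactly. This gives $0$-clusterability with $W_0=O(r^3)$.

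**Part 2.** Work in $\mathbb R^{m+1}$ with standard basis $v_0,\dots,v_m$. The usual input of class $y$ is $yv_0$. For $1\le j\le m$, independently assign $v_j$ to a uniform owner $o_j\in\{2j-1,2j\}$. In each domain, independently with probability $1/(2E)$, class $o_j$ is the point $v_j$ in place of its usual input. The map $\psi(x)=x_0+\sum_jo_jx_j$ returns the label, so the problem is $0$-clusterable with $c_y=y$.

The point $v_j$ is absent from training with probability $(1-\frac1{2E})^E\ge1/2$. In that case its owner is still uniform given the data. Each $v_j$ has test mass $1/(2KE)$, so the expected error is at least $m/(8KE)$.

**Part 3.** Let $d=\lceil K^{1/3}\rceil$ and $m=\lceil\beta K\rceil$. Random sign vectors and Hoeffding's inequality provide $K^2$ unit vectors in $\mathbb R^d$ whose pairwise inner products are at most $\epsilon=C\sqrt{(\log K)/d}$ in absolute value.

Give each of $K-m$ *easy* classes one of these vectors, $u_y$, as its only input. Take $2Em$ further vectors and partition them uniformly at random into sets $N_y$ of size $2E$, one for each remaining *hard* class. In each domain, a hard class is the point $(2E)^{1/4}u$, with $u$ drawn uniformly from $N_y$.

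A hard test point is absent from training with probability at least $1/2$. Each hard class has between $E$ and $2E$ unseen vectors, and given the data the unseen vectors are allocated uniformly subject to these counts. So the label of an unseen vector is guessed with probability at most $2/m\le1/2$. The expected error is at least $\beta/4$.

It remains to bound $\Delta$. Take $U(x)=\sqrt t\,x$, with $V_y=\sqrt t\,u_y$ for easy classes and $V_y=\sqrt t\,(2E)^{-1/4}\sum_{u\in N_y}u$ for hard classes. At every possible input, the correct logit is within $2E\epsilon t$ of $t$, and the other logits are within $2E\epsilon t$ of $0$. Lemma 10 applies with $a=4E\epsilon t=o(1)$.

The quantity $\frac12(\|U(x)\|^2+\|V_y\|^2)$ equals $t$ on easy classes. On hard classes it is at most $t\sqrt{2E}\,(1+2E\epsilon)\le2t\sqrt E$. By Lemma 9(b), for every draw of the domains,
$$\inf\Delta\le\lambda\Lambda/K+\lambda(e^a-1)+2\lambda t\sqrt E\,m/K<3\beta\lambda\Lambda\sqrt E$$
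once $K$ is large enough in terms of $\beta$. ∎
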